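\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[plain]{algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\bP}{\bm P}
\newcommand{\bA}{\bm A}
\newcommand{\bY}{\bm Y}
\newcommand{\tA}{\tilde{\bm A}}
\newcommand{\tY}{\tilde{\bm Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sind}{\bm 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{\operatorname{Adv}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
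\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Stealing Threshold for Hash-Based Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact exponent of the number of texts that can be watermarked with one keyed hash function when the watermark has to survive random substitutions and the next-token distributions are i.i.d.
Below the threshold a new single-pass scheme is statistically undetectable.
Above it, for every scheme whose detector chooses its hash inputs non-adaptively, a computationally unbounded attacker learns to recognise watermarked text without the key.
If the generator makes linearly many hash calls, then adaptive detection raises the exponent by at most one.
\end{abstract}

\section{Introduction}
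We study watermarks for language models when one secret key is used for many texts.
Let $\Sigma = \{1,\ldots,d\}$ be the set of tokens and $\Delta(\Sigma)$ the set of distributions on it.
A model $p$ produces a text $\bA = (A_1,\ldots,A_n)$ by drawing each $A_t$ from $P_t = p(\cdot | A_1,\ldots,A_{t-1})$.
The Gumbel watermark of \citet{Aar22} obtains the randomness for this draw by hashing a secret key together with the last $k$ tokens.
\citet{Lat26} found, up to logarithmic factors and for i.i.d.\ $(P_t)$, how many tokens a detector needs if it does not know the model.

That analysis treats the hash values as fresh noise, which amounts to one text per key.
Once the key is reused, the choice of $k$ becomes a dilemma.
If $k$ is large, then a few edits destroy the seeds.
If $k$ is small, then the seeds repeat and an outsider can learn the watermark \citep{JSV24,PHZS24}.
Our aim is to find the best trade-off available to any seeding rule, sampler and detector.

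\begin{definition}\label{def:scheme}
A \emph{hash-based scheme} for texts of length $n$ with \emph{budget} $T \geq 1$ has three parts.
\begin{enumerate}
\item The key $K$ consists of a master key $K_0 \in \{0,1\}^T$ with any law and an independent table $(K_i)_{i \in \cI}$ of i.i.d.\ uniform bits.
The finite set $\cI$ can be arbitrarily large. The table is the usual idealisation of a keyed hash function.
\item The generator is any probability kernel that maps a key and a model to a text in $\Sigma^n$. Separate calls use independent private randomness.
\item The detector is given $K_0$ and a text $y \in \Sigma^n$, but not the model. It reads at most $T$ bits of the table and returns \texttt{watermarked} or \texttt{unknown}.
It is \emph{non-adaptive} if the set of bits it reads is a function of $y$ and $K_0$.
\end{enumerate}
\end{definition}

The detectors of \citet{Aar22}, \citet{KGW23}, \citet{KTHL23}, \citet{CGZ24} and \citet{Dat24} are all non-adaptive.
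A detector that hashes once per token has $T = n^{1+o(1)}$.

\paragraph{Detection}
Fix a probability measure $\xi$ on $\Delta(\Sigma)$.
A \emph{prompt} is a sequence $\bP = (P_t)_{t=1}^n$ with law $\xi^n$ that is independent of the key.
It represents the model whose $t$th next-token distribution is $P_t$, and we also write $\bP$ for the resulting product measure on $\Sigma^n$.
An editor turns a text $\bA$ into $\bY$ by drawing $Y_t \sim W(\cdot | A_t)$ independently, where $W$ is a fixed kernel from $\Sigma$ to $\Sigma$.
The main example is $W_\eps$, which replaces a token by a uniform one with probability $\eps \in (0,1)$.
Given $\delta \in (0,1/2)$, a scheme is \emph{$\delta$-reliable} if
\begin{enumerate}
\item every fixed text is declared \texttt{watermarked} with probability at most $\delta$ over the key; and
\item the edited output of the generator on a random prompt is declared \texttt{watermarked} with probability at least $1 - \delta$.
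\end{enumerate}

\paragraph{Stealing}
The attacker knows the scheme and the prompt $\bP$, but not the key.
It sees $N$ watermarked responses $\bA^1,\ldots,\bA^N$ to this prompt and chooses a set $E \subset \Sigma^n$ to serve as its own detector.
The largest achievable difference between its true and false positive rates is
\begin{align*}
\Adv(N) = \sup_{\text{attackers}} \left(\bbP(\bA^{N+1} \in E) - \E[\bP(E)]\right) \,.
\end{align*}
Our positive result rules out much more than this.
A scheme is \emph{$(N,\eta)$-undetectable} if, for every attacker that adaptively submits at most $N$ arbitrary autoregressive models, the watermarked and unwatermarked transcripts are within $\eta$ in total variation.
This implies $\Adv(N-1) \leq 2\eta$.

\paragraph{Contribution}
For budget $T = \lfloor n^\tau \rfloor$ we give a single-letter formula for an exponent $\Lambda(\tau)$, depending on $\xi$ and $W$, with the following properties.
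\begin{itemize}
\item If $\lambda < \Lambda(\tau)$, then some $\delta$-reliable scheme with a non-adaptive detector is $(n^\lambda, 1/n)$-undetectable for all large $n$ (Theorem~\ref{thm:upper}).
\item If $\lambda > \Lambda(\tau)$, then every $\delta$-reliable scheme with a non-adaptive detector has $\Adv(\lceil n^\lambda \rceil) \geq 1 - 2\delta - o(1)$ (Theorem~\ref{thm:lower}).
This holds even if the generator distorts the model, looks ahead and reads the entire table.
\end{itemize}
Equivalently, detection needs $N^{1/\Lambda(\tau) + o(1)}$ tokens when the key has to last for $N$ texts.
For fair coin tosses and $W_\eps$ we get $\Lambda(1) = 2/\eps - 1$.
For every symmetric $\xi$ with mean entropy $\bar H$ we get $\Lambda(1) = \Theta(\bar H/\eps)$ once $\eps$ is small, with universal constants.
For adaptive detectors the result is not exact.
When the generator reads at most $n$ bits of the table, we show that the exponent lies between $\Lambda(\tau)$ and $\Lambda(\tau) + 1$ (Theorem~\ref{thm:adaptive}).

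\paragraph{Related work}
Undetectability was introduced by \citet{CGZ24}, who seed the watermark with an unmodified stretch of text of high entropy.
\citet{KTHL23} instead rotate among several key sequences, all of which the detector has to try.
Pseudorandom codes \citep{CG24,CGGMW25,MMP26} give robustness and computational undetectability together, but they need hardness assumptions beyond a hash function.
\citet{GG24} observed that a hash function suffices when the noise rate vanishes.

The closest work is by \citet{GGW25}; see also \citet{DMR25}.
They use hypercontractivity to prove that, for uniform bits and a constant rate of bit flips, any scheme making polynomially many hash calls is statistically distinguishable after polynomially many texts.
So in that case the exponent was known to be finite, but its value was not known (Section~\ref{sec:compare}).
Theorem~\ref{thm:adaptive} sharpens and generalises their argument, which reveals frequently read bits in the manner of \citet{IR89}.
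Theorem~\ref{thm:lower} uses a different argument that tracks information rather than queries.

The construction borrows the unmodified header from \citet{CGZ24} and the secret sparse parity checks from \citet{CG24}.
Its rule for choosing seeds is a product of locality-sensitive filters, as used for similarity search \citep{BDGL16,AK20}, where hypercontractivity also gives matching lower bounds.
Related exponents appear in the extraction of common randomness \citep{BM11,GR16}.

\paragraph{Notation}
Relative entropy $\KL$ and the entropy $H(p)$ of $p \in \Delta(\Sigma)$ are in nats.
We write $H_2$ and $I_2$ for the entropy and mutual information of random variables in bits, and $\TV$ for total variation distance.
For $g : \Sigma \to \mathbb R$ let $pg = \sum_a p(a) g(a)$ and $\|g\|_{q,p} = (p|g|^q)^{1/q}$.
For $R \subset \cI$ let $K_R = (K_i)_{i \in R}$.

Let $\mu$ be the law of a single triple $(P,A,Y)$ with $P \sim \xi$, $A \sim P$ and $Y \sim W(\cdot|A)$.
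We assume throughout that $A$ and $Y$ are not conditionally independent given $P$, since otherwise the edits erase every choice the model offers.
Hence there is a token $y_0$ such that
\begin{align}
h(a) = W(y_0 | a) \qquad \text{satisfies} \qquad r = \E\left[P h^2 - (Ph)^2\right] > 0 \,.
\label{eq:h}
\end{align}
For $z \in \{\pm 1\}$ define the distribution $p^z(a) = p(a)(1 + z(h(a) - ph))$. Note that $p^{+1}$ and $p^{-1}$ average to $p$.

\paragraph{Entropy-like quantities}
A \emph{tilt} is a law $\bbQ$ for $(P,A,Y)$ with $\KL(\bbQ,\mu) < \infty$.
Given a tilt, let $D(U)$ be the relative entropy between the laws of a variable $U$ under $\bbQ$ and under $\mu$, and let $D(U|V) = D(U,V) - D(V)$.
A pair $(\alpha,\beta) \in [0,\infty)^2$ is \emph{admissible} if every tilt satisfies
\begin{align}
D(A | P) \leq \alpha D(Y | P, A) + \beta D(P, A | Y) \,.
\label{eq:adm}
\end{align}
With $\inf \emptyset = \infty$, the \emph{stealing exponent} is defined for $\tau > 0$ by
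\begin{align*}
\Lambda(\tau) = \inf\{\alpha + \tau \beta : (\alpha,\beta) \text{ is admissible}\} \,.
\end{align*}
Consider the tilt with $P \sim \xi$, $A \sim P^{+1}$ and $Y \sim W(\cdot|A)$.
It has $D(Y|P,A) = 0$ and $D(A|P) > 0$ and $D(P,A|Y) \leq D(A|P)$.
Therefore every admissible pair has $\beta \geq 1$, and $\Lambda(\tau) \geq \tau$.

\section{Context hashing}\label{sec:context}
We begin with an informal calculation for the usual seeding rule. No proof depends on it.
Take fair coin tosses and $W = W_\eps$, and run the Gumbel scheme after drawing the first $k$ tokens with fresh randomness.
A context survives with probability $(1-\eps/2)^k$, so the detector needs $n(1-\eps/2)^k \gtrsim 1$, and hence $k \lesssim 2\log(n)/\eps$.
Two texts that share a context have the same continuation.
Such a pair appears within about $2^{k/2} \lesssim n^{\log(2)/\eps}$ texts.

There are two sources of waste.
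The seed has to survive exactly, and a single repeated seed exposes the watermark.
The next scheme removes both.

\section{Anchor watermarking}\label{sec:anchor}
The generator writes a short header without any watermark and notes which of its windows are unusual.
The \emph{positions} of these windows serve as seeds.
Some of the windows remain unusual after editing, so the detector can find a seed by searching a short list.
The following lemma says what unusual should mean. Section~\ref{sec:disc} explains how it leads to \eqref{eq:adm}.

\begin{lemma}\label{lem:filter}
Let $0 < \lambda < \Lambda(\tau)$.
There exist $\gamma \in (0,1/4)$ and $m \in \mathbb N$, neither depending on $n$, such that the following holds for large $n$.
For each $j \leq m$ there are integers $\ell_j = O(\log n)$ and $M_j \leq n^\gamma$, a number $\pi_j$, and sets $\cA_j \subset (\Delta(\Sigma) \times \Sigma)^{\ell_j}$ and $\cY_j \subset \Sigma^{\ell_j}$ such that:
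\begin{enumerate}
\item[(a)] Under every autoregressive model, $\bbP((P_t,A_t)_{t=1}^{\ell_j} \in \cA_j) \leq \pi_j$. Moreover, $\prod_j \pi_j \leq n^{-\lambda-\gamma}$.
\item[(b)] $\prod_j M_j \mu^{\ell_j}(\cA_j) \leq n^{1-3\gamma}$ and $\prod_j M_j \mu^{\ell_j}(\cY_j) \leq n^{\tau - 3\gamma}$.
\item[(c)] $M_j \mu^{\ell_j}(\cA_j \times \cY_j) \to \infty$ as $n \to \infty$.
\end{enumerate}
\end{lemma}

The \emph{header} of the text consists of $m$ zones, with zone $j$ made up of $M_j$ disjoint windows of length $\ell_j$.
It has fewer than $n/2$ tokens when $n$ is large.
An \emph{address} is a choice of one window in each zone. The set $\cU$ of addresses has size at most $n^m$.
An address is an \emph{anchor} if, for every $j$, the pairs $(P_t,A_t)$ in its $j$th window form an element of $\cA_j$.
It is a \emph{candidate} for a text $y$ if, for every $j$, the tokens of $y$ in its $j$th window form an element of $\cY_j$.

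Let $w = \lceil (m+3)/\gamma \rceil$ and $J = \lceil \log^2 n \rceil$.
Let $B$ be the smallest power of two with $B \geq n^\gamma$, and $L$ the largest power of two with $LJwB \leq n/2$.
Then $L \geq n^{1-2\gamma}$ for large $n$.
The header is followed by $L$ \emph{slots}.
Each slot has $J$ groups, and each group has $w$ segments of $B$ tokens.

Every address $u$ owns a separate \emph{record} of $O(\log^3 n)$ bits in the table.
The record specifies a uniform slot and, for each $i \leq J$, a uniform sign $s_{u,i}$ and a set $C_{u,i}$ made of one uniform position from each segment of the $i$th group of that slot.
All these choices are independent.
Lastly, let $g(y) = \sind(y = y_0) - \mu(Y = y_0)$ with $y_0$ as in \eqref{eq:h}.

\begin{algorithm}[h!]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textsc{anchor watermarking}
\begin{enumerate}
\item Sample the header from the model and list its anchors. If there are more than $n^{1-2\gamma}$, use the empty list.
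\item Read the records of the listed anchors.
\item For each slot named by exactly one listed anchor $u$, draw a \emph{codeword} of signs $(Z_t)$ on the slot, uniformly subject to $\prod_{t \in C_{u,i}} Z_t = s_{u,i}$ for all $i \leq J$.
At all other positions after the header let $Z_t$ be a uniform sign.
\item Sample each remaining token $A_t$ from $P_t^{Z_t}$.
\end{enumerate}
\textsc{anchor detection}
\begin{enumerate}
\item List the candidates for $y$. If there are more than $n^{\tau - 2\gamma}$, return \texttt{unknown}.
\item Read their records. Return \texttt{watermarked} if some candidate $u$ has
\[
\textstyle \sum_{i=1}^J s_{u,i} \prod_{t \in C_{u,i}} g(y_t) \geq J r^w / 2 \,,
\]
and otherwise return \texttt{unknown}.
\end{enumerate}
\end{minipage}}
\caption{The generator and the detector. No master key is used.}
\label{alg:anchor}
\end{algorithm}

\begin{remark}
The generator calls the model once per token.
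Anchors and candidates form product sets, so both lists are obtained from one scan of the header.
A single text is exactly distortion-free, because it uses each record at most once and the signs $s_{u,i}$ are uniform.
\end{remark}

\begin{theorem}\label{thm:upper}
Let $0 < \lambda < \Lambda(\tau)$ and $\delta \in (0,1/2)$.
For all large $n$, Algorithm~\ref{alg:anchor} is $\delta$-reliable and $(n^\lambda, 1/n)$-undetectable.
Its generator reads at most $n$ bits, and its detector is non-adaptive and reads at most $n^\tau$ bits.
\end{theorem}

We first construct the sets $\cA_j$ and $\cY_j$.

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
There are two steps.

\paragraph{Step 1: Duality}
For $x,y \geq 0$ let $V(x,y)$ be the supremum of $\sum_j \theta_j D_j(A|P)$ over finite families of tilts $\bbQ_j$ and weights $\theta_j > 0$ satisfying
\begin{align*}
\sum_j \theta_j D_j(Y|P,A) \leq x \qquad \text{and} \qquad \sum_j \theta_j D_j(P,A|Y) \leq y \,,
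\end{align*}
where $D_j$ refers to $\bbQ_j$.
The function $V$ is non-negative, non-decreasing, concave and positively homogeneous.
If $V(1,\tau)$ is finite, then $V$ is finite everywhere and has a supergradient $(\alpha,\beta) \geq 0$ at $(1,\tau)$.
By homogeneity, $V(x,y) \leq \alpha x + \beta y$ with equality at $(1,\tau)$.
Applying this to a single tilt with weight one shows that $(\alpha,\beta)$ is admissible.
So in every case $V(1,\tau) \geq \Lambda(\tau) > \lambda$.

After shrinking the weights slightly, we obtain a family and a $\gamma \in (0,1/4)$ with
\begin{align}
\sum_j \theta_j D_j(A|P) &\geq \lambda + 4\gamma \,, \nonumber \\
\sum_j \theta_j D_j(Y|P,A) \leq 1 - 4\gamma \,, \quad &\quad
\sum_j \theta_j D_j(P,A|Y) \leq \tau - 4\gamma \,.
\label{eq:family}
\end{align}
By repeating tilts and dividing their weights, we may also assume that $\theta_j D_j(P,A,Y) \leq \gamma/2$ for all $j$.
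Let $m$ be the size of the family and $\eta = \gamma / (6 \sum_j \theta_j)$.

\paragraph{Step 2: Likelihood ratio tests}
Fix $j$ and drop it from the notation.
Let $f$, $f_{PA}$ and $f_Y$ be the densities of the laws of $(P,A,Y)$, $(P,A)$ and $Y$ under $\bbQ$ with respect to their laws under $\mu$.
Let $q(\cdot|p)$ be a version of the conditional law of $A$ given $P = p$ under $\bbQ$, defined for all $p$.
Set $\ell = \lceil \theta \log n \rceil$ and
\begin{align*}
M &= \left\lceil e^{\ell(D(P,A,Y) + 2\eta)} \right\rceil \,, \qquad \pi = e^{-\ell(D(A|P) - \eta)} \,, \\
\cA &= \left\{\prod_{t \leq \ell} \frac{q(a_t|p_t)}{p_t(a_t)} \geq \frac{1}{\pi} \ \text{ and } \ \prod_{t \leq \ell} f_{PA}(p_t,a_t) \geq e^{\ell(D(P,A) - \eta)} \right\} \,, \\
\cY &= \left\{\prod_{t \leq \ell} f_Y(y_t) \geq e^{\ell(D(Y) - \eta)}\right\} \,.
\end{align*}
Under any model, $\prod_t q(A_t|P_t)/P_t(A_t)$ is a non-negative supermartingale, so $\cA$ has probability at most $\pi$.
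Markov's inequality also gives
\begin{align*}
M \mu^\ell(\cA) \leq 2 e^{\ell(D(Y|P,A) + 3\eta)} \qquad \text{and} \qquad
M \mu^\ell(\cY) \leq 2 e^{\ell(D(P,A|Y) + 3\eta)} \,.
\end{align*}
Multiplying over $j$ and using \eqref{eq:family} proves (a) and (b) for large $n$. Also, $M = O(n^{5\gamma/6})$.

By the law of large numbers, the intersection of $\cA \times \cY$ with the event $\prod_t f(p_t,a_t,y_t) \leq e^{\ell(D(P,A,Y) + \eta)}$ has $\bbQ^\ell$-probability at least $1/2$ for large $n$.
A change of measure now gives $M \mu^\ell(\cA \times \cY) \geq e^{\ell \eta}/2$, which proves (c).
\end{proof}

The next lemma shows that a record can be used several times without leaving a trace. This is how the scheme avoids the birthday bound.

\begin{lemma}\label{lem:code}
Fix the slots of all addresses. For every address draw $w$ codewords, independently given the table.
Their joint law is within $o(1/n)$ of the uniform distribution in total variation.
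\end{lemma}

\begin{proof}
The restrictions of the codewords of address $u$ to group $i$ are independent across pairs $(u,i)$.
For one pair, the density of the $w$ restrictions $z^1,\ldots,z^w$ with respect to the uniform distribution is
$\E_{s,C} \prod_{k \leq w} (1 + s \prod_{t \in C} z^k_t)$.
Let $(s',C')$ be an independent copy of $(s,C)$.
Since parities are orthonormal, the second moment of this density is
\begin{align*}
\E\left[(1 + ss' \sind(C = C'))^w\right] \leq 1 + 2^w B^{-w} \leq 1 + 2^w n^{-m-3} \,.
\end{align*}
The $\chi^2$-divergence of the joint law from uniform is therefore at most $(1 + 2^w n^{-m-3})^{J n^m} - 1 = O(J/n^3)$.
The claim follows from $\TV \leq \sqrt{\chi^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The claims about the bits that are read follow from the caps on the two lists.

\paragraph{Step 1: False positives}
For a fixed text the candidates do not depend on the key.
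The statistic of each candidate is a sum of $J$ independent centred terms in $[-1,1]$.
By Hoeffding's inequality, the false positive probability is at most $n^\tau \exp(-J r^{2w}/8) = o(1)$.

\paragraph{Step 2: Detection}
In the header the triples $(P_t,A_t,Y_t)$ are i.i.d.\ with law $\mu$ and independent of the key.
By Lemma~\ref{lem:filter}(c), with probability $1 - o(1)$ every zone $j$ has a window in $\cA_j \times \cY_j$.
Then some address is both an anchor and a candidate, and we let $u$ be the first one.

By Lemma~\ref{lem:filter}(b), the expected numbers of anchors and candidates are at most $n^{1-3\gamma}$ and $n^{\tau-3\gamma}$.
So each cap is exceeded with probability at most $n^{-\gamma}$.
Another anchor names the slot of $u$ with probability at most $n^{1-3\gamma}/L \leq n^{-\gamma}$.

Suppose that none of this happens, and condition on the header, the key and $(Z_t)$.
The edited tokens in the slot of $u$ are then independent with $\E[g(Y_t)] = r Z_t$.
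Hence the statistic of $u$ is a sum of $J$ independent terms in $[-1,1]$, each with mean $r^w$.
It falls below the threshold with probability at most $\exp(-Jr^{2w}/8)$.

\paragraph{Step 3: Undetectability}
Condition on the slots, and draw in advance a sequence of codewords for each address.
The generator takes the next unused codeword whenever it needs one.
Consider an ideal system in which all of these codewords are independent and uniform.
There each $Z_t$ is uniform and independent of the transcript before token $t$, so the responses are exact samples from the submitted models.

By Lemma~\ref{lem:code}, the two systems can be coupled so that the first $w$ codewords of all addresses agree with probability $1 - o(1/n)$.
Let them share all other randomness.
The transcripts then agree unless, in the ideal system, some address is an anchor of more than $w$ texts.
By Lemma~\ref{lem:filter}(a), a given address is an anchor of the next text with conditional probability at most $n^{-\lambda-\gamma}$, whichever model is submitted.
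A union bound over addresses and sets of $w+1$ texts bounds the probability of this event by $n^m (n^\lambda n^{-\lambda-\gamma})^{w+1} \leq n^{-3}$.
\end{proof}

We now evaluate the exponent.

\begin{example}[\textsc{fair coin}]\label{ex:coin}
Let $P = (1/2,1/2)$ almost surely, $W = W_\eps$ and $\rho = 1 - \eps$.
For $\beta \geq 1$, inequality \eqref{eq:adm} reads $s D(A) + t D(Y) \leq D(A,Y)$, where $s = (\alpha+1)/(\alpha+\beta)$ and $t = \beta/(\alpha+\beta)$ lie in $(0,1]$.
By Lemma~\ref{lem:hyper}, it holds for all tilts if and only if $\alpha(\beta-1) \geq \rho^2 (\alpha+1)\beta$.
This condition is equivalent to $\rho^2/\alpha + 1/\beta \leq 1 - \rho^2$.
Minimising $\alpha + \tau\beta$ with the Cauchy--Schwarz inequality gives
\begin{align*}
\Lambda(\tau) = \frac{(\rho + \sqrt{\tau})^2}{1 - \rho^2} \qquad \text{and in particular} \qquad \Lambda(1) = \frac{2}{\eps} - 1 \,.
\end{align*}
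\end{example}

As in \citet{Lat26}, call $\xi$ \emph{symmetric} if it is invariant under permutations of the tokens.
The next result is proved in the appendix.

\begin{proposition}\label{prop:entropy}
Suppose that $\xi$ is symmetric, $\bar H = \E[H(P)] > 0$ and $W = W_\eps$. Then
\begin{align*}
\frac{\bar H}{-\log(1-\eps)} \leq \Lambda(1) \leq \max\left(\frac{80 \bar H}{\eps},\ 2 \log \frac{33 d}{\eps}\right) \,.
\end{align*}
In particular, $\Lambda(1) = \Theta(\bar H/\eps)$ whenever $\eps \leq 1/2$ and $\bar H \geq \eps \log(33d/\eps)$.
\end{proposition}

\section{Lower bounds}
We now show that shorter texts cannot protect the key.
Throughout this section $(\alpha,\beta)$ is an admissible pair and $N \geq 1$.

\begin{theorem}\label{thm:lower}
Every $\delta$-reliable scheme with budget $T$ and a non-adaptive detector satisfies
\begin{align*}
\Adv(N) \geq 1 - 2\delta - \sqrt{\frac{T}{N}} - \left(\frac{(n \log_2 d)^\alpha\, T^\beta}{N}\right)^{\frac{1}{2(\alpha+\beta)}} \,.
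\end{align*}
\end{theorem}

If the attacker learns little from $N$ texts, then one text carries at most about $1/N$ bits of information about each bit of the table.
We will see that information spread so thinly is missed by a detector that only sees the edited text.
The first step is to extend \eqref{eq:adm} from tokens to texts, using a telescoping device of \citet{CK78}.

\begin{lemma}\label{lem:tensor}
Let $\bbQ$ be a law for $(\bP,\bA,\bY)$ with $\KL(\bbQ,\mu^n) < \infty$, and define $D$ relative to $\mu^n$. Then
$D(\bA|\bP) \leq \alpha D(\bY|\bP,\bA) + \beta D(\bP,\bA|\bY)$.
\end{lemma}

\begin{proof}
By the chain rule, \eqref{eq:adm} is equivalent to
\begin{align}
\beta \left(D(Y) - D(P)\right) \leq (\beta - 1) D(A,Y|P) + (\alpha + 1) D(Y|P,A) \,.
\label{eq:adm2}
\end{align}
Let $V_t = (Y_{<t}, P_{>t})$, which under $\mu^n$ is independent of $(P_t,A_t,Y_t)$.
Apply \eqref{eq:adm2} to the conditional law of this triple given $V_t$ under $\bbQ$, and average over $V_t$.
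Since $\beta \geq 1$,
\begin{align*}
\beta\left(D(Y_t|V_t) - D(P_t|V_t)\right)
&\leq (\beta-1) D(A_t,Y_t|P_t,V_t) + (\alpha+1) D(Y_t|P_t,A_t,V_t) \\
&\leq (\beta-1) D(A_t,Y_t|\bP,A_{<t},Y_{<t}) + (\alpha+1) D(Y_t|\bP,\bA,Y_{<t}) \,.
\end{align*}
In the second line the extra conditioning does not change the conditional laws under $\mu^n$, so by convexity it can only increase the divergences.
Now sum over $t$.
The left side equals $\beta(D(Y_{\leq t},P_{>t}) - D(Y_{<t},P_{\geq t}))$ and telescopes to $\beta(D(\bY) - D(\bP))$.
The chain rule on the right side yields \eqref{eq:adm2} for $(\bP,\bA,\bY)$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $(\bP,\bA,\bY)$ have law $\mu^n$, and for $i \in \cI$ let $\phi_i = \phi_i(\bP,\bA)$ and $\psi_i = \psi_i(\bY)$ take values in $[0,1]$.
Suppose that $\E[\phi_i|\bP] \leq \kappa$ almost surely for all $i$, and that $\sum_i \E[\phi_i] \leq S$ and $\sum_i \E[\psi_i] \leq T$. Then
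\begin{align*}
\sum_{i \in \cI} \E[\phi_i \psi_i] \leq \left(\kappa S^\alpha T^\beta\right)^{\frac{1}{\alpha+\beta}} \,.
\end{align*}
\end{lemma}

\begin{proof}
Fix $i$ with $z = \E[\phi_i\psi_i] > 0$, and let $\bbQ$ have density $\phi_i\psi_i/z$ with respect to $\mu^n$.
The numbers $x = \E_\bbQ[\log \phi_i]$ and $y = \E_\bbQ[\log \psi_i]$ are finite and non-positive, and $D(\bP,\bA,\bY) = x + y - \log z$.
By Lemma~\ref{lem:dv},
\begin{align*}
D(\bA|\bP) \geq x - \log \kappa \,, \qquad
D(\bP,\bA) \geq x - \log \E[\phi_i] \,, \qquad
D(\bY) \geq y - \log \E[\psi_i] \,.
\end{align*}
Substituting these into Lemma~\ref{lem:tensor} gives
\begin{align*}
x - \log \kappa \leq \alpha\left(y + \log \frac{\E[\phi_i]}{z}\right) + \beta\left(x + \log \frac{\E[\psi_i]}{z}\right) \,.
\end{align*}
Because $\alpha y + (\beta - 1)x \leq 0$, it follows that $z^{\alpha+\beta} \leq \kappa\, \E[\phi_i]^\alpha\, \E[\psi_i]^\beta$.
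Take roots, sum over $i$ and apply H\"older's inequality.
\end{proof}

Information about the table need not belong to individual bits. For example, a text might reveal only a parity.
The next lemma nevertheless divides it among the bits so that no bit receives too much.
The proof uses the greedy description of the base polytope of a submodular function \citep{Edm70}.

\begin{lemma}\label{lem:share}
Let $(K_i)_{i \in \cI}$ be i.i.d.\ uniform bits and $X$ a finitely valued random variable with $I_2(K_R;X) \leq \kappa |R|$ for all $R \subset \cI$.
Then there are functions $\phi_i$ with values in $[0,1]$ such that $\E[\phi_i(X)] \leq \kappa$ for all $i$, $\sum_i \E[\phi_i(X)] = I_2(K_\cI;X)$, and
\begin{align*}
|R| - H_2(K_R | X = x) \leq \sum_{i \in R} \phi_i(x) \qquad \text{for all } R \subset \cI \text{ and } x \text{ in the support of } X \,.
\end{align*}
\end{lemma}

\begin{proof}
For an ordering $\prec$ of $\cI$ let $\phi_i^\prec(x) = 1 - H_2(K_i | (K_j)_{j \prec i}, X = x)$.
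The displayed inequality holds for these functions by the chain rule and because conditioning reduces entropy.
If $R$ is an initial segment of the ordering, then $\sum_{i \in R} \E[\phi_i^\prec(X)] = I_2(K_R;X)$.
Thus every mixture over orderings has all the required properties, except perhaps $\E[\phi_i(X)] \leq \kappa$.

Let $\omega$ be a probability vector on $\cI$, and order $\cI$ by decreasing $\omega_i$.
Then $\omega$ is a non-negative combination of indicators of initial segments, so $\sum_i \omega_i \E[\phi_i^\prec(X)] \leq \kappa$.
By the minimax theorem, some mixture over orderings has $\E[\phi_i(X)] \leq \kappa$ for all $i$ simultaneously.
\end{proof}

The last lemma says that a short secret is of little use to an attacker who has already seen many texts.
Let $\bA^1,\ldots,\bA^N$ be responses to $\bP$ under the key $K$, and let $\cF_j = \sigma(\bP,\bA^1,\ldots,\bA^{j-1})$.

\begin{lemma}\label{lem:leak}
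Let $\Xi$ be a finitely valued function of $(\bP,K)$, and let $\nu_j$ be the conditional law of $\bA^j$ given $\cF_j$ and $\Xi$. Then
\begin{align*}
\frac{1}{N} \sum_{j=1}^N \E[\TV(\nu_j,\bP)] \leq \Adv(N) + \sqrt{H_2(\Xi|\bP)/N} \,.
\end{align*}
\end{lemma}

\begin{proof}
Let $\bar\nu_j$ be the conditional law of $\bA^j$ given $\cF_j$ alone.
The attacker can keep only $j-1$ texts and choose $E = \{x : \bar\nu_j(x) > \bP(x)\}$.
By exchangeability this shows that $\E[\TV(\bar\nu_j,\bP)] \leq \Adv(N)$.
By the chain rule, $\sum_j \E[\KL(\nu_j,\bar\nu_j)] \leq H_2(\Xi|\bP) \log 2$.
Conclude with the triangle inequality and the inequalities of Pinsker and Jensen.
\end{proof}

We will also use the following operation.
To \emph{correct} a sample $x$ from a law $\nu$ on $\Sigma^n$, keep it with probability $\min(1,\bP(x)/\nu(x))$.
Otherwise replace it by a sample from the normalisation of $(\bP - \nu)_+$.
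The result has law $\bP$ and differs from $x$ with probability $\TV(\nu,\bP)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are three steps.

\paragraph{Step 1: Making the texts independent}
Take $\Xi = K_0$ in Lemma~\ref{lem:leak}, and let $\tA^j$ be the correction of $\bA^j$ as a sample from $\nu_j$, using fresh randomness.
Given $\cF_j$, $K_0$ and the earlier corrections, $\tA^j$ has law $\bP$.
Hence $\tA^1,\ldots,\tA^N$ are i.i.d.\ with law $\bP$ given $(\bP,K_0)$.

Let $\tA = \tA^{j_\star}$ for an independent uniform index $j_\star$, and let $\tY$ be obtained by editing $\tA$.
Then $(\bP,\tA,\tY)$ has law $\mu^n$ and is independent of $K_0$.
By reliability and Lemma~\ref{lem:leak},
\begin{align}
\bbP(\tY \text{ is declared } \texttt{watermarked}) \geq 1 - \delta - \Adv(N) - \sqrt{T/N} \,.
\label{eq:accept}
\end{align}

\paragraph{Step 2: Dividing the information}
Condition on the value of $(\bP,K_0)$, which leaves the table uniform.
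The index $j_\star$ is independent of the table and the corrected texts are independent of each other. So for every $R \subset \cI$,
\begin{align*}
I_2(K_R;\tA) \leq \frac{1}{N} \sum_{j=1}^N I_2(K_R;\tA^j) \leq \frac{1}{N} I_2(K_R;\tA^1,\ldots,\tA^N) \leq \frac{|R|}{N} \,.
\end{align*}
Apply Lemma~\ref{lem:share} with $\kappa = 1/N$.
The mixture in its proof solves a finite linear program and can be chosen measurably in $(\bP,K_0)$.
We obtain functions $\phi_i = \phi_i(K_0,\bP,\tA)$ with
\begin{align*}
\E[\phi_i|\bP,K_0] \leq 1/N \qquad \text{and} \qquad \sum_i \E[\phi_i|\bP,K_0] \leq n \log_2 d \,.
\end{align*}

\paragraph{Step 3: The detector sees almost nothing}
Let $R$ be the set of bits that the detector reads on input $(K_0,\tY)$, and let $\psi_i = \sind(i \in R)$.
Given $(K_0,\bP,\tA)$, the edited text is independent of the table.
Therefore the conditional law of $K_R$ given $(K_0,\bP,\tA,\tY)$ has relative entropy at most $\log(2) \sum_i \phi_i\psi_i$ from the uniform distribution.
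By Lemma~\ref{lem:overlap}, applied conditionally on $K_0$,
\begin{align*}
\sum_i \E[\phi_i\psi_i] \leq \left((n\log_2 d)^\alpha T^\beta / N\right)^{\frac{1}{\alpha+\beta}} =: \zeta \,.
\end{align*}
By the inequalities of Pinsker and Jensen, replacing the table by an independent copy changes the probability in \eqref{eq:accept} by at most $\sqrt{\zeta}$.
After this replacement the whole key is independent of $\tY$, so the probability is at most $\delta$.
Comparing with \eqref{eq:accept} proves the theorem.
\end{proof}

An adaptive detector may choose each bit after seeing the previous ones. For such detectors we lose a factor equal to the number of bits read by the generator.

\begin{theorem}\label{thm:adaptive}
Consider a $\delta$-reliable scheme with budget $T$ whose generator reads at most $S \geq 1$ bits of the table per text.
Both the generator and the detector may be adaptive. Then
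\begin{align*}
\Adv(N) \geq 1 - 2\delta - \sqrt{\frac{T}{N}} - 2\left(\frac{S^{\alpha+1} T^\beta}{N}\right)^{\frac{1}{\alpha+\beta+2}} \,.
\end{align*}
\end{theorem}

\begin{proof}
Let $x = (S^{\alpha+1}T^\beta/N)^{1/(\alpha+\beta+2)}$ and $\kappa = S/(Nx^2)$.

\paragraph{Step 1: Revealing the popular bits}
Start from $(\bP,K_0)$.
While some unrevealed bit is read by a fresh run of the generator with conditional probability more than $\kappa$, given everything revealed so far, reveal the first such bit.
Each bit revealed adds more than $\kappa$ to the expected number of revealed bits that this run reads.
So the expected number of revealed bits is at most $S/\kappa$.

Let $\Xi$ consist of $K_0$ and the revealed values.
Given $(\bP,K_0)$, the possible sequences of revealed values are prefix-free, so $H_2(\Xi|\bP) \leq T + S/\kappa$.

Generate a text $\bA$, and let $G$ be the set of unrevealed bits read in doing so.
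Let $\tA$ be the correction of $\bA$ as a sample from its conditional law given $(\bP,\Xi)$, and let $\tY$ be obtained by editing $\tA$.
By Lemma~\ref{lem:leak} and the convexity of $\TV$,
\begin{align}
\bbP(\tY \text{ is declared } \texttt{watermarked} \text{ under } K) \geq 1 - \delta - \Adv(N) - \sqrt{T/N} - x \,.
\label{eq:accept2}
\end{align}

\paragraph{Step 2: Resampling the others}
Obtain $K'$ from $K$ by resampling the bits in $G$.
Given $(\bP,\Xi)$ and the entire run of the generator, the bits that are neither revealed nor read are uniform.
Hence, given $(\bP,\Xi)$, the unrevealed bits of $K'$ are uniform and independent of $(G,\tA,\tY)$.
It follows that $(\bP,K')$ has the same law as $(\bP,K)$.
It also determines $\Xi$, because the revealed bits are unchanged.
Consequently $(\bP,\tA,\tY)$ has law $\mu^n$ and is independent of $K'$.
Under $K'$, therefore, $\tY$ is declared \texttt{watermarked} with probability at most $\delta$.

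Let $\phi_i = \bbP(i \in G | K',\bP,\tA)$, and let $\psi_i$ indicate that the detector with key $K'$ reads bit $i$ on $\tY$.
Then $\sum_i \phi_i \leq S$, and the stopping rule gives $\E[\phi_i|K',\bP] = \bbP(i \in G|\bP,\Xi) \leq \kappa$.
The detector behaves identically under $K$ and $K'$ unless $\psi_i = 1$ for some $i \in G$.
By Lemma~\ref{lem:overlap}, applied conditionally on $K'$, this has probability at most
\begin{align*}
\sum_i \E[\phi_i\psi_i] \leq \left(\kappa S^\alpha T^\beta\right)^{\frac{1}{\alpha+\beta}} = x \,.
\end{align*}
So the left side of \eqref{eq:accept2} is at most $\delta + x$.
\end{proof}

\section{Comparing upper and lower bounds}\label{sec:compare}
Fix $\tau > 0$ and $\delta \in (0,1/2)$.
Let $n_\star(N)$ be the smallest $n$ for which some $\delta$-reliable scheme with budget $\lfloor n^\tau \rfloor$ and a non-adaptive detector has $\Adv(N) \leq 1/2 - \delta$.

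\begin{corollary}\label{cor:main}
If $\Lambda(\tau) < \infty$, then $n_\star(N) = N^{1/\Lambda(\tau) + o(1)}$ as $N \to \infty$.
If instead adaptive detectors are allowed and generators read at most $n$ bits, then the smallest length lies between $N^{1/(\Lambda(\tau)+1) - o(1)}$ and $N^{1/\Lambda(\tau) + o(1)}$.
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\lambda < \Lambda(\tau)$ and $n = \lceil (N+1)^{1/\lambda} \rceil$.
For the lower bound, let $\lambda > \Lambda(\tau)$ and choose an admissible pair with $\alpha + \tau\beta < \lambda$.
Then $\tau < \lambda$ because $\beta \geq 1$.
Both error terms in Theorem~\ref{thm:lower} therefore tend to zero as $N \to \infty$, uniformly over $n \leq N^{1/\lambda}$.
For adaptive detectors use Theorem~\ref{thm:adaptive} with $S = n$ and $\lambda > \Lambda(\tau) + 1$.
\end{proof}

The upper bound provides undetectability, while the lower bound provides an attacker with a working detector.
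So for non-adaptive detectors every notion of security between these two has the same exponent.

To compare with earlier work, take fair coin tosses, $\eps = 1/10$ and at most $n$ hash bits for each party.
The first three rows below are our own calculations from the parameters of the cited results, ignoring factors of the security parameter.
The third uses Lemma~3 of \citet{GGW25}, which leads to the exponent $1 + 4(1+\rho^2)/(1-\rho^2)$.

\begin{center}
\begin{tabular}{ll}
\hline
Construction of \citet{GG24} & exposed within $n^{3}$ texts \\
Gumbel with context hashing (Section~\ref{sec:context}) & exposed within $n^{7}$ texts \\
General attack of \citet{GGW25} & distinguishes after about $n^{39}$ texts \\
\hline
Theorem~\ref{thm:upper} & undetectable for $n^{19-o(1)}$ texts \\
Theorem~\ref{thm:lower} (non-adaptive) & stolen after $n^{19+o(1)}$ texts \\
Theorem~\ref{thm:adaptive} (adaptive) & stolen after $n^{20+o(1)}$ texts \\
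\hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

\paragraph{Intuition for the exponent}
Suppose that a seed is triggered by a window of length $\ell$ that looks like a sample from a tilt $\bbQ$.
For any prompt, a given seed is triggered with probability at most about $e^{-\ell D(A|P)}$, which determines how long the key lasts.
The edits also follow $\bbQ$ with probability about $e^{-\ell D(Y|P,A)}$, so the text needs room for $e^{\ell D(Y|P,A)}$ seeds.
Among windows whose edited version looks right, only a fraction $e^{-\ell D(P,A|Y)}$ arose in this way, which determines the length of the detector's list.
Inequality \eqref{eq:adm} gives the exchange rate between these three quantities.
Context hashing corresponds to conditioning on $A = Y = a$.
The proof of Proposition~\ref{prop:entropy} shows that this tilt is within a constant factor of optimal for symmetric $\xi$ and small $\eps$.

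\paragraph{Computation}
Our attacker computes a posterior and is not efficient.
No efficient general attack is possible if pseudorandom codes exist.
The lower bounds mark the point at which an ideal hash function stops providing security, and any guarantee beyond that point has to rest on a further hardness assumption.

\paragraph{Other models and edits}
The proofs of Theorems~\ref{thm:lower} and~\ref{thm:adaptive} use independence across positions only through Lemma~\ref{lem:tensor}.
They apply unchanged to any random autoregressive model and any paraphrasing kernel for which the conclusion of that lemma holds with $\beta \geq 1$.
They also cover schemes that tolerate further edits in addition to $W$.
In the other direction, Algorithm~\ref{alg:anchor} is undetectable for all models, but we prove it reliable only for the $\xi$ and $W$ for which it is tuned.
It is not designed for insertions, deletions or an editor who targets the header.

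\paragraph{Constants and experiments}
The construction is asymptotic.
The parameter $w$ grows as $\lambda$ approaches $\Lambda(\tau)$, and the lengths required by our analysis are far from practical.
We have not run experiments. The lower bounds hold for every $n$.

\paragraph{Adaptive detectors}
We do not know whether the extra factor $S$ in Theorem~\ref{thm:adaptive} can be removed.
The obstacle is that Lemma~\ref{lem:share} controls sets of bits that are chosen without looking at the table.

\appendix

\section{Technical inequalities}

\begin{lemma}[Donsker--Varadhan; see {\citealp[Chapter 4]{BLM13}}]\label{lem:dv}
For probability measures $\nu$ and $\nu'$ and a bounded function $f \geq 0$,
$\E_\nu[\log f] \leq \KL(\nu,\nu') + \log \E_{\nu'}[f]$.
\end{lemma}

\begin{lemma}[{\citealp{CC09}; \citealp[Chapters 9--10]{OD14}}]\label{lem:hyper}
Let $A$ and $Y$ be uniform signs with correlation $\rho \in (0,1)$, and let $s,t \in (0,1]$. The following are equivalent:
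\begin{enumerate}
\item[(a)] $sD(A) + tD(Y) \leq D(A,Y)$ for every tilt.
\item[(b)] $\E[f(A)g(Y)] \leq \|f\|_{1/s} \|g\|_{1/t}$ for all $f,g \geq 0$.
\item[(c)] $(1/s - 1)(1/t - 1) \geq \rho^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{Rio09}]\label{lem:rio}
For $q \geq 2$, $p \in \Delta(\Sigma)$ and $g : \Sigma \to \mathbb R$,
$\|g\|_{q,p}^2 \leq (pg)^2 + (q-1)\|g - pg\|_{q,p}^2$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
By symmetry, $A$ and $Y$ are both uniform under $\mu$.
For the lower bound take $\bbQ = \mu(\cdot | A = Y = 1)$. Then
\begin{align*}
D(A|P) &= d\, \E[P(1) \log(1/P(1))] = \bar H \,, \\
D(Y|P,A) &= D(P,A|Y) = -\log W_\eps(1|1) \leq -\log(1-\eps) \,.
\end{align*}
Hence every admissible pair has $\alpha + \beta \geq \bar H/(-\log(1-\eps))$.

For the upper bound let $\alpha = \max(40\bar H/\eps, \log(33d/\eps)) > 2$. We will show that $(\alpha,\alpha)$ is admissible.
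Let $q = 2\alpha/(\alpha-1)$, so that $2/q = 1 - 1/\alpha$ and $q - 1 \leq 1 + 4/\alpha \leq 3$.

\paragraph{Step 1: A norm inequality}
Let $f : \Sigma \to [0,\infty)$ and $g(a) = \sum_y W_\eps(y|a) f(y)$. We claim that
\begin{align}
\E\left[\|g\|_{q,P}^2\right] \leq \E[f(Y)^2] \,.
\label{eq:norm}
\end{align}
Let $v = \Var(g(A))$ and $\varphi(x) = (q-1)x^{2/q} - x$, which is non-negative on $[0,1]$.
By Lemma~\ref{lem:rio} and the subadditivity of $x \mapsto x^{2/q}$,
\begin{align*}
\|g\|_{q,p}^2 - \|g\|_{2,p}^2 \leq \sum_a \varphi(p(a)) (g(a) - pg)^2 \,.
\end{align*}
By symmetry, the expectation over $p \sim \xi$ is unchanged if $g$ is composed with an independent uniform permutation.
For fixed $p$ and $a$ we have $g(a) - pg = \sum_{b \neq a} p(b)(g(a) - g(b))$.
By Minkowski's inequality, the second moment of this over the permutation is at most $4v(1-p(a))^2$. Therefore
\begin{align}
\E\left[\|g\|_{q,P}^2\right] \leq \E[g(A)^2] + 4v\, \E\left[\sum_a \varphi(P(a))(1-P(a))^2\right] \,.
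\label{eq:sym}
\end{align}
If $x < e^{-\alpha}$, then $\varphi(x) \leq 3e^{1-\alpha}$.
Otherwise $l = \log(1/x) \leq \alpha$, and
\begin{align*}
\varphi(x) \leq x\left((1+4/\alpha)(1+2l/\alpha) - 1\right) \leq x(4 + 6l)/\alpha \,.
\end{align*}
Since $(1-x)^2 \leq \min(1,l)$, in this case $\varphi(x)(1-x)^2 \leq 10xl/\alpha$.
So the last expectation in \eqref{eq:sym} is at most $10\bar H/\alpha + 3de^{1-\alpha} \leq \eps/2$.
On the other hand,
\begin{align*}
\E[f(Y)^2] = \E[g(A)^2] + \left((1-\eps)^{-2} - 1\right)v \geq \E[g(A)^2] + 2\eps v \,,
\end{align*}
which proves \eqref{eq:norm}.

\paragraph{Step 2: From norms to entropies}
Given a tilt $\bbQ$, let $f^2$ be the density of the law of $Y$ under $\bbQ$ with respect to its law under $\mu$.
Then $\E[f(Y)^2] = 1$.
Three applications of Lemma~\ref{lem:dv}, the last combined with \eqref{eq:norm}, give
\begin{align*}
\tfrac{1}{2} D(Y) = \E_\bbQ[\log f(Y)]
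&\leq D(Y|P,A) + \E_\bbQ[\log g(A)] \\
&\leq D(Y|P,A) + \tfrac{1}{q} D(A|P) + \E_\bbQ[\log \|g\|_{q,P}] \\
&\leq D(Y|P,A) + \tfrac{1}{q} D(A|P) + \tfrac{1}{2} D(P) \,.
\end{align*}
Substitute $D(Y) - D(P) = D(A|P) + D(Y|P,A) - D(P,A|Y)$ and $2/q = 1 - 1/\alpha$.
This yields $D(A|P) \leq \alpha D(Y|P,A) + \alpha D(P,A|Y)$, and hence $\Lambda(1) \leq 2\alpha$.
\end{proof}

\end{document}
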